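# A Multiscale Correction Method for Decentralized Federated Learning Beyond the Spectral Gap

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tyou et al. bounded the number of rounds that Local G-ECL needs to find an $\varepsilon$-stationary point of a heterogeneous non-convex problem. The network term of their bound is $p^{-2}\varepsilon^{-1}$, where $p$ is the mixing parameter. The best known network term is $p^{-1/2}\varepsilon^{-1}$, which is unavoidable for adversarially placed data. We propose Multiscale Dual Correction (MDC) and prove three results. (C1) Under the same assumptions, the spectral factor can be replaced by a quantity that measures how quickly the data average out around one worker. The method need not know this quantity. (C2) For arbitrary smooth losses in fixed dimension, assigned to the workers in random order, the network term falls to $p^{-1/4}\varepsilon^{-1}$ on every graph and to $\varepsilon^{-1}$ on tori of dimension at least two. These bounds hold up to logarithms and a start-up cost proportional to the diameter. For label skew they are dimension-free. (C3) Lower bounds for all randomized algorithms show that the new network dependence is optimal on rings and tori, up to a logarithm in the planar case.**

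***Index Terms*—Data heterogeneity, decentralized optimization, federated learning, local updates, lower bounds.**

## I. Introduction

In decentralized Federated Learning (FL), $n$ workers minimize the average $f$ of their local losses by exchanging messages with neighbors. In one communication round, each worker computes $K$ stochastic gradients. We study the number of rounds needed to reach $\mathbb E\|\nabla f(x)\|^2\le\varepsilon$ when the local losses may differ arbitrarily.

Tyou, Murata, Fukami, Takezawa, and Niwa [1] answered this question for Local Generalized Edge-Consensus Learning (Local G-ECL), a primal-dual relative of SCAFFOLD [2]. Their bound scales as $p^{-2}$, as does that of K-GT [3]. Local Exact-Diffusion (LED) achieves $p^{-1}$ [4], and related spectral refinements appear in [5], [6]. Accelerated gossip achieves $p^{-1/2}$ up to logarithms, which matches the lower bounds of [7], [8].

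Those lower bounds place two complementary parts of the objective in distant regions of the network. Data placed without regard to the graph behave differently. Two neighbors may have unrelated losses, yet the average over a large neighborhood resembles $f$. We show that this effect reduces the number of rounds by a polynomial factor in the network size.

**TABLE I. Communication complexities**

| Method | Placement | Graph | Rounds |
|---|---|---|---|
| Local G-ECL [1] | any | any | $\Gamma p^{-2}+\Gamma\sqrt s\,p^{-2}$ |
| LED [4] | any | any | $\Gamma p^{-1}+\Gamma\sqrt s\,p^{-1/2}$ |
| DeTAG [7], batch size $K$ | any | any | $\Gamma p^{-1/2}$ |
| **MDC, Corollary 5** | any | any | $p^{-1/2}+\Gamma H/L$ |
| **MDC, Theorem 6** | random | any | $p^{-1/2}+\Gamma\sqrt\kappa\,p^{-1/4}+\Gamma\sqrt s$ |
| **MDC, Theorem 6** | random | torus of dimension $\nu\ge2$ | $p^{-1/2}+\Gamma\kappa^{1/\nu}+\Gamma\sqrt s$ |

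Here $\Gamma=L\Delta/\varepsilon$ and $s=\sigma^2/(K\varepsilon)$, with smoothness $L$, initial gap $\Delta$, and variance $\sigma^2$. We omit the common term $\Gamma s/n$, logarithms, and the initial-heterogeneity terms of earlier methods. The quantity $H$ is defined in (4). One may take $\kappa=d$ for arbitrary losses on $\mathbb R^d$, and $\kappa=C$ for label skew with $C$ classes.

Our contributions are the following.

**(C1) An instance-dependent rate under the assumptions of [1]:** MDC needs $O(D+H\Delta/\varepsilon)$ rounds, where $D$ is at most the diameter. The bound contains no gradient-heterogeneity term, not even at the initial point. In the worst case it matches the optimal rate up to a logarithm.

**(C2) A smaller network term for randomly placed data:** We obtain the last two rows of Table I without assuming that any two workers are similar. For large $K$, a variant needs $O(D+\Gamma^{3/2}\sqrt D)$ rounds for arbitrary losses in any dimension.

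**(C3) Lower bounds:** On rings and tori, we prove lower bounds for both fixed and random placements. They allow arbitrary local updates and messages of arbitrary size.

## II. Related Works

We first fix notation, then recall the result to be improved and the closest other work.

*Symbols and Notation*

- $\mathcal N$: the set of $n\ge2$ workers.
- $f_i(x)=\mathbb E F_i(x;\xi_i)$: the loss of worker $i$ on $\mathbb R^d$.
- $f_S=|S|^{-1}\sum_{i\in S}f_i$, and $f=f_{\mathcal N}$.
- $\delta(S)$: the Lipschitz constant of $\nabla f_S-\nabla f$.
- $o$: an arbitrary fixed worker, called the leader.
- $h_i$: the graph distance from $o$ to $i$, and $D=\max_i h_i$.
- $N(r)=|\{i:h_i\le r\}|$ for real $r\ge0$.
- $K$: the number of oracle calls per worker per round. We round it down to a power of two, which costs a constant factor.

A *torus* is a nearest-neighbor periodic grid with equal sides and fixed dimension $\nu$. The ring is the case $\nu=1$. On a torus, $N(r)=\Theta(\min\{n,(1+r)^\nu\})$ and $D=\Theta(n^{1/\nu})$, and lazy uniform weights give $p=\Theta(D^{-2})$. Constants in statements about tori may depend on $\nu$.

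### A. Local G-ECL

In Local G-ECL, worker $i$ takes $K$ steps along $\nabla F_i-\lambda_i$. The models and the dual variables $\lambda_i$ are then updated by gossip. With a warm start and the most favorable dual weights, [1, Theorem 4 and Corollary 6] gives

$$
O\!\left(\frac{L\Delta}{p^2\varepsilon}+\frac{L\Delta\sigma}{p^2\sqrt K\varepsilon^{3/2}}+\frac{L\Delta\sigma^2}{nK\varepsilon^2}\right)\tag{1}
$$

rounds, plus a term logarithmic in the initial gradient heterogeneity.

### B. Methods With Optimal Worst-Case Complexity

Lu and De Sa [7] and Yuan et al. [8] established the worst-case complexity $\widetilde\Theta(\Gamma/\sqrt p+\Gamma s/n)$. Exact averaging gives $O(\Gamma D+\Gamma s/n)$ [7], [9]. For identical local losses, Tyurin and Richtárik [9] showed that a leader needs gradients only from a ball large enough to suppress the noise. Our bound contains these last two results as extreme cases.

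### C. Methods Using Data Similarity

Hessian similarity between individual workers reduces communication in centralized FL [10], [11] and in decentralized optimization [12], [13]. First-order heterogeneity of neighborhoods and of random groups is studied in [14], [15]. Neighborhood size is used in place of the spectral gap for convex problems in [16].

### D. Remaining Issues in Related Works

**(P1)** The bounds for arbitrary heterogeneity charge a traversal of the network for every effective gradient step, however the data are placed.

**(P2)** Bounds based on individual Hessian similarity give no gain when each worker differs from the average by order $L$, as under strong label skew.

## III. Multiscale Dual Correction (MDC) and Its Connection to Local G-ECL

### A. MDC for Decentralized FL

MDC corrects the gradient of a small ball toward that of a larger ball, and continues until the whole network is reached. Corrections at larger scales are refreshed less often.

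For each level $k\ge1$, define

$$
r_k=\frac{2^k}{K},\qquad
B_k=\begin{cases}\{i:h_i\le r_k\},&2r_k\le D,\\ \mathcal N,&2r_k>D,\end{cases}
\qquad n_k=|B_k|.
$$

Every $i\in B_k$ has $h_i\le2r_k$, and $B_k=\{o\}$ when $r_k<1$. Fix a base level $b\ge1$, and let $J$ be the least $k\ge b$ with $2r_k>D$.

Time is counted in local steps, so round $r$ consists of steps $rK,\dots,rK+K-1$. Set $x^t=x^0$ for $t\le0$. The level-$k$ anchor at step $t$ is

$$
z_k^t=x^{a_k(t)},\qquad a_k(t)=2^k\bigl(\lfloor t/2^k\rfloor-5\bigr).
$$

Thus $5\cdot2^k\le t-a_k(t)<6\cdot2^k$.

> **Algorithm 1: MDC** $(x^0,b,\eta,T)$
>
> 1. For each $k\in\{b,\dots,J\}$ and each multiple $a\ge-5\cdot2^k$ of $2^k$, every worker $i\in B_k$ computes $G_{i,k}[a]$, the mean of $2^{b-1}$ fresh stochastic gradients at $x^a$.
> 2. Let $G^t_{S,k}$ be the mean of $G_{i,k}[a_k(t)]$ over $i\in S$. For $t=0,\dots,T-1$, the leader performs the update
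> $$
> \lambda_k^t=G^t_{B_{k-1},k}-G^t_{B_k,k},\qquad
> g^t=G^t_{B_b,b}-\sum_{k=b+1}^J\lambda_k^t,\qquad
> x^{t+1}=x^t-\eta g^t.\tag{2}
> $$
> 3. The leader broadcasts $\hat x$, chosen uniformly from $x^0,\dots,x^{T-1}$.

The leader needs only the total $g^t$. It can be written as

$$
g^t=\sum_i c_i^t,\qquad c_i^t=\sum_{k=b}^Jw_{i,k}G_{i,k}[a_k(t)],\qquad
w_{i,k}=\frac{\mathbf 1[i\in B_k]}{n_k}-\frac{\mathbf 1[i\in B_{k-1}]}{n_{k-1}},\tag{3}
$$

where the second fraction is omitted for $k=b$.

*Proposition 1:* Algorithm 1 can be executed in $T/K+O(D+r_b)$ rounds. Each worker makes at most $K$ oracle calls per round, and each edge carries at most one vector per direction per round.

*Proof:* A breadth-first tree and the numbers $n_k$ can be computed and distributed in $O(D)$ rounds. The leader sends its model down the tree after every round. Worker $i$ uses a clock delayed by $h_i$ rounds. It therefore knows $x^a$ at its own step $a$ whenever $K$ divides $a$. This covers all its anchors, since workers other than $o$ belong only to levels with $2^k\ge K$.

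On its own clock, a worker computes $G_{i,k}[a]$ during the $2^{b-1}$ steps starting at $a+2^{k-1}$. This starting point is an odd multiple of $2^{k-1}$. Different pairs $(k,a)$ therefore start at different multiples of $2^{b-1}$, and their computations do not overlap.

On the leader's clock, $G_{i,k}[a_k(t)]$ is ready by step

$$
a_k(t)+2^k+h_iK\le t-4\cdot2^k+h_iK\le t-h_iK .
$$

For $i\ne o$, the vector $c_i^t$ is constant within a round. At the end of round $r-h_i$, worker $i$ adds $c_i^{rK}$ to the messages received from its children one round earlier and sends the sum to its parent. The leader thus has $\sum_{i\ne o}c_i^{rK}$ before round $r$.

Filling the pipeline takes $\lceil5r_J\rceil$ rounds, and $r_J\le\max\{D,r_b\}$. The final broadcast takes $D$ rounds. ∎

### B. Connection to Local G-ECL and Other Methods

On a complete graph with $r_b<1$, the only sets $B_k$ are $\{o\}$ and $\mathcal N$. A single correction in (2) is then nonzero. It estimates $\nabla f_o-\nabla f$ at an earlier point, as do the centered control variate of SCAFFOLD and the dual variable of Local G-ECL [1, Proposition 2]. On a general graph, MDC splits this correction by distance.

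Several ingredients come from earlier work. Nested anchors are used in SNVRG [17], and corrections on several time scales are used in hierarchical FL [18]. Pipelined summation on a tree appears in [19], [20], and local updates by one selected worker appear in [10]. MDC matches the age of each anchor to the radius of the ball that evaluates it.

## IV. Analysis of MDC

*Notations:* Norms of vectors are Euclidean. We assume $0<\varepsilon\le L\Delta$, so that $\Gamma\ge1$, and we put $g^t=0$ for $t<0$.

### A. Theoretical Assumptions

We use Assumptions 1–4 of [1].

*Assumption 1 (Mixing matrix):* The graph supports a symmetric doubly stochastic matrix $W$ with $\|W-\mathbf 1\mathbf 1^\top/n\|_2^2\le1-p$, where $p\in(0,1]$.

*Assumption 2 (Smoothness):* Each $\nabla f_i$ is $L$-Lipschitz.

*Assumption 3 (Bounded variance):* Each oracle call uses a fresh independent sample and returns an unbiased gradient with variance at most $\sigma^2$.

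*Assumption 4 (Initial gap):* The function $f$ has a minimizer, and $f(x^0)-\min f\le\Delta$.

Write $\phi_k=f_{B_k}-f$ and $\delta_k=\delta(B_k)$, and define

$$
H=Lr_b+\sum_{k=b}^{J-1}r_k\delta_k.\tag{4}
$$

This definition imposes no further assumption, since Assumption 2 gives $\delta_k\le2L$.

### B. Convergence Rate and Communication Complexity

We begin with the usual descent inequality.

*Lemma 1 (Descent):* Any sequence $x^{t+1}=x^t-\eta g^t$ satisfies, for every $T'$,

$$
\sum_{t<T'}\bigl(\|\nabla f(x^t)\|^2+(1-\eta L)\|g^t\|^2\bigr)\le\frac{2\Delta}\eta+\sum_{t<T'}\|g^t-\nabla f(x^t)\|^2 .
$$

*Proof:* Smoothness gives $f(x^{t+1})\le f(x^t)-\eta\langle\nabla f(x^t),g^t\rangle+\frac{L\eta^2}2\|g^t\|^2$. Apply $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2$ and sum over $t$. ∎

The next lemma shows that the delay at level $k$ acts only on $\phi_k$.

*Lemma 2 (Error decomposition):* Algorithm 1 satisfies

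$$
g^t=\nabla f(z_b^t)+\sum_{k=b}^{J-1}\bigl(\nabla\phi_k(z_k^t)-\nabla\phi_k(z_{k+1}^t)\bigr)+e^t,\qquad
\mathbb E\|e^t\|^2\le\frac{4\sigma^2}{2^bn_b}.
$$

*Proof:* With exact gradients, (2) equals

$$
\nabla f(z_b^t)+\nabla\phi_b(z_b^t)+\sum_{k=b+1}^J\nabla(\phi_k-\phi_{k-1})(z_k^t).
$$

Regrouping and using $\phi_J=0$ gives the identity, where $e^t$ is a combination of oracle errors with deterministic coefficients. In chronological order these errors are martingale differences, so they are uncorrelated.

From (3), $\sum_iw_{i,b}^2=1/n_b$, and $\sum_iw_{i,k}^2=1/n_{k-1}-1/n_k$ for $k>b$. The total over all levels is at most $2/n_b$. Each minibatch has variance at most $\sigma^2/2^{b-1}$, which proves the bound. ∎

We state the main estimate with a slack $\omega$, which is needed in Section IV-C.

*Lemma 3 (Absorption of the delays):* Let $\hat\delta_k,\omega\ge0$, let $\hat H\ge Lr_b+\sum_{k=b}^{J-1}r_k\hat\delta_k$, and set $\eta=1/(48K\hat H)$. Consider a sample path on which, for all $t<T'$,

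$$
\sum_{k=b}^{J-1}\|\nabla\phi_k(z_k^t)-\nabla\phi_k(z_{k+1}^t)\|\le\sum_{k=b}^{J-1}\hat\delta_k\|z_k^t-z_{k+1}^t\|+\omega.\tag{5}
$$

On this path,

$$
\sum_{t<T'}\Bigl(\|\nabla f(x^t)\|^2+\tfrac12\|g^t\|^2\Bigr)\le\frac{2\Delta}\eta+4\sum_{t<T'}\bigl(\|e^t\|^2+\omega^2\bigr).
$$

*Proof:* Lemma 2 and the bounds on the anchor ages give $\|g^t-\nabla f(x^t)\|\le\beta^t+\|e^t\|+\omega$, where

$$
\beta^t=\eta L\sum_{j=1}^{6\cdot2^b}\|g^{t-j}\|+\eta\sum_{k=b}^{J-1}\hat\delta_k\sum_{j=1}^{12\cdot2^k}\|g^{t-j}\|.
$$

The coefficients in this expression sum to at most $12\eta K\hat H=1/4$. Minkowski's inequality therefore gives $\sum_{t<T'}(\beta^t)^2\le\frac1{16}\sum_{t<T'}\|g^t\|^2$.

Now insert $\|g^t-\nabla f(x^t)\|^2\le2(\beta^t)^2+4\|e^t\|^2+4\omega^2$ into Lemma 1. Since $\eta L\le1/96$, the remaining coefficient of $\|g^t\|^2$ is at least $1-\frac1{96}-\frac18\ge\frac12$. ∎

*Theorem 4 (Convergence rate):* Under Assumptions 1–4, for any $\hat H\ge H$, MDC with $\eta=1/(48K\hat H)$ satisfies

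$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|^2\le\frac{96K\hat H\Delta}{T}+\frac{16\sigma^2}{2^bn_b}.
$$

*Proof:* Condition (5) always holds with $\hat\delta_k=\delta_k$ and $\omega=0$. Take expectations in Lemma 3 with $T'=T$, and use Lemma 2. ∎

From now on we choose

$$
b=\min\{k\ge1:2^kn_k\ge128\sigma^2/\varepsilon\},\qquad T=\lceil16\Delta/(\eta\varepsilon)\rceil.\tag{6}
$$

If $b>1$, then $r_{b-1}n_{b-1}<128s$. Moreover, $n_k\ge\min\{n,r_k\}$, and $n_k=n$ when $2r_k>D$. Hence

$$
r_b=O\bigl(1/K+\min\{\sqrt s,D\}+s/n\bigr).\tag{7}
$$

*Corollary 5 (Communication complexity):* Under Assumptions 1–4, all workers obtain a common $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$ in

$$
O\bigl(D+H\Delta/\varepsilon\bigr)
$$

rounds. If the $\delta_k$ are unknown, a restarted version achieves the same bound on the expected number of rounds.

*Proof:* With (6) and $\hat H\ge H$, Theorem 4 gives error at most $\varepsilon/4$. Taking $\hat H=H$ in Proposition 1 proves the first claim.

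For the second claim, run trials $j=0,1,\dots$ from $x^0$ with $\hat H_j=2^j(Lr_b+D\varepsilon/\Delta)$. After trial $j$, compute a network-wide unbiased minibatch gradient $\hat g_j$ at its output, with variance at most $2^{-j}\varepsilon$. Stop if $\|\hat g_j\|^2\le5\varepsilon$. Because $s/n\le r_b$, the trial and its test together cost $O(\hat H_j\Delta/\varepsilon)$ rounds.

Once $\hat H_j\ge H$, we have $\mathbb E\|\hat g_j\|^2\le5\varepsilon/4$, so each trial fails with conditional probability at most $1/4$. The costs only double, so the expected total is $O((\hat H_0+H)\Delta/\varepsilon)$. The accepted point satisfies

$$
\mathbb E\|\nabla f(\hat x)\|^2\le10\varepsilon+2\sum_{j\ge0}2^{-j}\varepsilon=14\varepsilon .
$$

Finally, replace $\varepsilon$ by $\varepsilon/14$. This increases $b$ by at most $4$, and $H$ by a factor of at most $16$. ∎

*Remark 1:* We always have $H\le Lr_b+2LD$. By (7), the complexity is therefore at most $O(\Gamma D+\Gamma s/n)$. In addition,

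$$
D\le1+\ln(2n)/\sqrt p.\tag{8}
$$

This follows from the classical argument of [21]. The scaled Chebyshev polynomial $P_m$ of degree $m$ satisfies $\|P_m(W)-\mathbf 1\mathbf 1^\top/n\|_2\le2e^{-m\sqrt p}$. If the right side is below $1/n$, no entry of $P_m(W)$ vanishes, so all distances are at most $m$.

### C. Improvement Under Random Placement

*Random placement* means that $n$ arbitrary fixed losses, with their oracles, are assigned to the workers by one uniformly random permutation. The assignment never changes, and $f$ does not depend on it. By conditioning, this covers every exchangeable allocation of data. Expectations in this subsection include the permutation.

Define

$$
\Psi(\kappa)=\sum_{r=0}^{D-1}\min\bigl\{1,\sqrt{\kappa/N(r)}\bigr\}.
$$

Clearly $\Psi(\kappa)\le D$. For $\kappa\ge1$, the inequality $N(r)\ge r+1$ for integers $r\le D$ and the volume growth of tori give

$$
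\Psi(\kappa)=\begin{cases}
O(\sqrt{\kappa D})=\widetilde O(\sqrt\kappa\,p^{-1/4})&\text{on every graph},\\
O(\sqrt\kappa\log n)&\text{on tori with }\nu=2,\\
O(\kappa^{1/\nu})&\text{on tori with }\nu\ge3.
\end{cases}\tag{9}
$$

*Theorem 6 (Random placement):* Under Assumptions 1–4 and random placement, the accuracy $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$ is reached in an expected number of rounds

$$
O\Bigl(D+\frac{L\Delta}\varepsilon\bigl(r_b+\Psi(\kappa)\bigr)\Bigr)\tag{10}
$$

in each of the following cases.

(a) For every fixed nonempty set $S$ of workers,
$$
\mathbb E\,\delta(S)\le L\sqrt{\kappa/|S|}.\tag{11}
$$

(b) *Label skew, with $\kappa=C$:* each $f_i=\sum_{c=1}^C\pi_{ic}\ell_c$ is a convex combination of common $L$-smooth functions $\ell_1,\dots,\ell_C$. The weights need not be known.

(c) *Arbitrary losses, with $\kappa=O(d\log(2n\Gamma))$.* In this case the number of rounds is deterministic.

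*Proof:* Put $\hat\delta_k=2L\min\{1,\sqrt{\kappa/n_k}\}$. A nonincreasing function $u$ satisfies $r_ku(r_k)\le2\int_{r_k/2}^{r_k}u$. Since $n_k=N(r_k)$ for $b\le k<J$, we get

$$
\hat H:=Lr_b+\sum_{k=b}^{J-1}r_k\hat\delta_k\le Lr_b+4L\Psi(\kappa).\tag{12}
$$

(a) Condition (11) and $\delta_k\le2L$ give $\mathbb EH\le\hat H$. Apply the restarted method of Corollary 5 and average over placements.

(b) Let $\pi_S$ be the mean of the weight vectors over $S$, and let $\bar\pi=\pi_{\mathcal N}$. Then $\delta(S)\le L\|\pi_S-\bar\pi\|_1$. Coordinate $c$ of $\pi_S$ has mean $\bar\pi_c$ and variance at most $\bar\pi_c/|S|$. Hence

$$
\mathbb E\,\delta(S)\le L\sum_c\sqrt{\bar\pi_c/|S|}\le L\sqrt{C/|S|},
$$

and (a) applies.

(c) The iterates depend on the placement, so we need a concentration bound that is uniform over the region they visit. Set

$$
Q=50\sqrt{L\Delta^3}/\varepsilon,\qquad \mu=\sqrt\varepsilon/(32nL),\qquad \alpha=1/(11000\,\Gamma^3),
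$$

and let $\mathcal X$ be the closed ball of radius $Q$ around $x^0$. Choose

$$
\kappa=2\ln\bigl(n\,5^d(1+2Q/\mu)^{2d}/\alpha\bigr).
$$

Since $Q/\mu=1600n\Gamma^{3/2}$, we have $\kappa=O(d\log(2n\Gamma))$.

*Step 1: Good placements.* Take a $\mu$-net of $\mathcal X$ with at most $(1+2Q/\mu)^d$ points, and a $\frac12$-net of the unit sphere with at most $5^d$ points. We use Hoeffding's inequality [22]: the mean of $m$ draws without replacement from numbers in $[-a,a]$ exceeds the population mean by more than $\tau a$ with probability at most $e^{-m\tau^2/2}$.

Apply it to the numbers $\langle u,\nabla f_i(x)-\nabla f_i(y)\rangle$ for net points $x,y,u$, with $a=L\|x-y\|$, $m=n_k$, and $\tau=\sqrt{\kappa/n_k}$. At most $n$ levels $k<J$ have $r_k\ge1$. By a union bound and $\delta_k\le2L$, with probability at least $1-\alpha$,

$$
\|\nabla\phi_k(x)-\nabla\phi_k(y)\|\le\hat\delta_k\|x-y\|
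$$

for all these levels and all net points $x,y$. Call such a placement good.

Passing to arbitrary $x,y\in\mathcal X$ adds at most $8L\mu$ per level. Levels with $r_k<1$ have $\hat\delta_k=2L$ and need no slack. For a good placement, (5) therefore holds with $\omega=\sqrt\varepsilon/4$ as long as the anchors lie in $\mathcal X$.

*Step 2: The stopped trajectory.* Run MDC with (6) and the value $\hat H$ from (12). Let $T'$ be the minimum of $T$ and the first step at which $x^t\notin\mathcal X$. If the sampled output index is at least $T'$, output $x^0$ instead.

For a fixed good placement, Lemmas 2 and 3 give

$$
\mathbb E\sum_{t<T'}\Bigl(\|\nabla f(x^t)\|^2+\tfrac12\|g^t\|^2\Bigr)\le T\Bigl(\frac\varepsilon8+\frac\varepsilon8+\frac\varepsilon4\Bigr)=\frac{T\varepsilon}2 .
$$

We have $\|x^{T'}-x^0\|^2\le\eta^2T\sum_{t<T'}\|g^t\|^2$ and $\eta T\le17\Delta/\varepsilon$. Markov's inequality yields

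$$
\Pr(T'<T)\le\frac{\eta^2T^2\varepsilon}{Q^2}\le\frac1{8\Gamma}.
$$

Since $\|\nabla f(x^0)\|^2\le2L\Delta$, the expected squared gradient norm of the output is at most $\varepsilon/2+\varepsilon/4$.

*Step 3: Other placements.* The output always lies in $\mathcal X$, where $\|\nabla f\|\le\sqrt{2L\Delta}+LQ\le52\,\Gamma^{3/2}\sqrt\varepsilon$. Placements that are not good contribute at most $52^2\Gamma^3\varepsilon\alpha\le\varepsilon/4$. Proposition 1 and (12) give the number of rounds. ∎

*a) Removing the dimension:* For large $K$, the dimension in the bound for general graphs can be replaced by $\Gamma$. We use the SARAH estimator [23], with a new group of nearby workers at each step.

*Theorem 7 (Arbitrary dimension):* Suppose that Assumptions 1–4 hold, the placement is random, and $K\ge\sigma^2/\varepsilon$. Then $O(D+\Gamma^{3/2}\sqrt D)$ rounds suffice, for every $d$.

*Proof:* Let $T=\lceil16\Gamma\rceil$, $q=\max\{1,\lfloor\sqrt{D/T}\rfloor\}$, and $\eta=1/(4L)$. The leader iterates $x^{t+1}=x^t-\eta g^t$. Every local gradient is estimated from $12K$ fresh samples, so its variance is at most $\varepsilon'=\varepsilon/12$.

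If $q$ divides $t$, let $g^t$ be the network-wide mean gradient estimate. Otherwise, add to $g^{t-1}$ the mean estimate of $\nabla f_i(x^t)-\nabla f_i(x^{t-1})$ over $i\in S_t$. Here the $S_t$ are fixed disjoint groups of $q$ workers among the $Tq$ workers nearest to $o$. They are needed only when $q\ge2$, in which case $Tq^2\le D<n$.

A network-wide step costs $O(D)$ rounds, and any other step costs $O(Tq)$. The total is $O(D+T^{3/2}\sqrt D)$.

Attach the samples to the losses rather than to the workers. A network-wide mean at a given point then does not depend on the placement. Conditionally on earlier samples and on the losses in earlier groups, the losses in $S_t$ form a uniform subset of those not yet used in a group. The uniform distribution on the unused losses is within total variation distance $Tq/n\le1/q$ of the uniform distribution on all losses.

Write $\theta_t=L\|x^t-x^{t-1}\|$. As an estimate of $\nabla f(x^t)-\nabla f(x^{t-1})$, the increment has conditional bias at most $2\theta_t/q$ and conditional variance at most $(\theta_t^2+2\varepsilon')/q$. Separating the biases from the martingale part gives

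$$
\mathbb E\|g^t-\nabla f(x^t)\|^2\le\frac{10}q\sum_{j=q\lfloor t/q\rfloor+1}^t\mathbb E\theta_j^2+6\varepsilon'.
$$

The sum over $t<T$ is at most $\frac58\sum_{t<T}\mathbb E\|g^t\|^2+T\varepsilon/2$. Since $1-\eta L=\frac34$, Lemma 1 bounds the error of a uniformly chosen iterate by $8L\Delta/T+\varepsilon/2\le\varepsilon$. ∎

### D. Lower Bounds

We consider all randomized algorithms of the following form. In each round, every worker makes up to $K$ adaptive stochastic gradient calls and then sends arbitrary messages to its neighbors. The leader announces the output. The dimension of the instances is unrestricted.

*Theorem 8 (Lower bounds):* Let the graph be a torus, let $b$ be given by (6), and let $\varepsilon$ be below a threshold that does not depend on $K$ or $\sigma$. Suppose that an algorithm achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$ on one of the following classes of instances satisfying Assumptions 2–4.

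(a) The placement is fixed and $\delta_k\le\bar\delta_k$ for all $k$, where $L\ge\bar\delta_1\ge\bar\delta_2\ge\dots\ge0$ are given. Then the worst-case expected number of rounds is

$$
\Omega\Bigl(D+\frac\Delta\varepsilon\Bigl(Lr_b+\max_{k:\,4\le r_k\le D/2}r_k\bar\delta_k\Bigr)\Bigr),
$$

where an empty maximum is zero.

(b) The placement is random and (11) holds with $\kappa=2$. Then the worst-case expected number of rounds is

$$
\Omega\Bigl(D+\frac{L\Delta}\varepsilon\Bigl(r_b+1+\frac D{\sqrt n}\Bigr)\Bigr).
$$

The proof is in the Appendix.

For constant $\kappa\ge2$, part (b) matches Theorem 6(a) up to constants on rings and on tori with $\nu\ge3$. For $\nu=2$ it matches up to $O(\log n)$.

Part (a) matches Corollary 5 up to $O(\log D)$, provided that $D\ge8$ and $\bar\delta_k=\Omega(\bar\delta_1)$ at radius $r_k=4$. For the profiles $\bar\delta_k=L(1+r_k)^{-a}$ with fixed $a\ge0$ and $a\ne1$, it matches up to constants.

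### E. Comparison With the Previous Results

*a) Arbitrary placement:* By Remark 1, MDC replaces the first two terms of (1) by $O(\Gamma\log(2n)/\sqrt p)$ and removes the dependence on the initial heterogeneity. This worst-case consequence was already available from [7], [9]. The new statement is that $LD$ can be replaced by $H$, without knowledge of $H$.

Unlike Local G-ECL, MDC uses a leader and a spanning tree. On graphs with constant $p$ and logarithmic diameter, its worst-case bound can exceed (1) by a factor $O(\log n)$.

*b) Random placement:* Consider label skew with a fixed number of classes, which is the population version of the Dirichlet allocation used in [1]. Take $K\ge\sigma^2/\varepsilon$. Individual workers may have $\delta(\{i\})=\Theta(L)$, so individual similarity gives no gain. Table II compares the bounds, which hold in every dimension.

**TABLE II. Orders of the number of rounds for randomly placed label skew**

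| Graph | Local G-ECL [1] | Best previous bound [7], [9] | MDC |
|---|---|---|---|
| Ring | $n^4\Gamma$ | $n\Gamma$ | $n+\sqrt n\,\Gamma$ |
| Torus, $\nu=2$ | $n^2\Gamma$ | $\sqrt n\,\Gamma$ | $\sqrt n+\Gamma\log n$ |
| Torus, $\nu=3$ | $n^{4/3}\Gamma$ | $n^{1/3}\Gamma$ | $n^{1/3}+\Gamma$ |

For arbitrary losses and such $K$, Theorems 6(c) and 7 improve on $\Gamma D$ on every graph when $\Gamma\gg1$ and $\min\{d\log(2n\Gamma),\Gamma\}\ll D$. On tori, the conditions $\Gamma\gg1$ and $d\log(2n\Gamma)\ll n$ already suffice.

## V. Conclusion

Under the assumptions used for Local G-ECL, we replaced the spectral factor in the communication complexity by a sum over scales of distance times dissimilarity. For randomly placed data, this reduces the network factor from $p^{-1/2}$ to $\widetilde O(\sqrt\kappa\,p^{-1/4})$ on every graph. On tori of dimension at least two, the diameter enters only as a start-up cost, up to logarithms.

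We have not shown that the dependence on $\kappa$ is optimal. It also remains open whether random placement helps for arbitrary losses when both $d$ and $\Gamma$ exceed $n$.

## Appendix: Proof of Theorem 8

We use the hidden-chain and radial-squashing technique of Carmon et al. [24], the Bernoulli masking of Arjevani et al. [25], and the splitting of a chain between distant workers as in [7], [8]. The noise term corresponds to the homogeneous lower bound of [9]. Spreading each link over all workers is related to the finite-sum lower bound of Peng, Tang, and Jia [26].

### A. The Hard Functions

Let $x=(x_1,\dots,x_M)$ have blocks in $\mathbb R^{d_0}$, and let $x^0=0$. Independently in each block $t$, draw a uniformly random orthonormal family $u_{t,1},\dots,u_{t,m}$. Put

$$
u_t=\frac1{\sqrt m}\sum_ju_{t,j},\qquad \rho(z)=\frac z{\sqrt{1+\|z\|^2}},\qquad y_t=\langle u_t,\rho(x_t)\rangle .
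$$

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Write $\chi_t=\chi(y_t)$ and $\chi_0=1$.

Each worker receives vectors $v_{t,i}$, each a prescribed nonnegative multiple of one $u_{t,j}$, with $\frac1n\sum_iv_{t,i}=u_t$. Define

$$
\Phi_i(x)=\frac{\|x\|^2}8-\sum_{t=1}^M\chi_{t-1}\bigl(1+\langle v_{t,i},\rho(x_t)\rangle\bigr),\qquad
\Upsilon(x)=\sum_{t=1}^M y_t\,\chi_{t-1}\prod_{l=t}^M(1-\chi_l).
$$

A subscript $S$ denotes the mean over $i\in S$, and $\Phi=\Phi_{\mathcal N}$.

*Lemma 9:* The following statements hold with absolute constants.

1. $\Phi$ has a minimizer, and $\Phi(0)-\min\Phi\le2M$.
2. If $y_M\le\frac12$, then $\|\nabla\Phi(x)\|\ge\frac1{32}$.
3. $\Phi_i$ is $O(1+\max_t\|v_{t,i}\|)$-smooth, and $\Phi_S-\Phi$ is $O(\max_t\|v_{t,S}-u_t\|)$-smooth.
4. $\|\nabla\Upsilon\|=O(1)$.

*Proof:* (1) We have $\Phi(x)\ge\|x\|^2/8-2M$ and $\Phi(0)\le0$.

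(2) Let $t$ be the first index with $y:=y_t\le\frac12$. Write $w=\sqrt{1+\|x_t\|^2}$ and $\rho=\rho(x_t)$. Since $\chi_{t-1}=1$, $\chi'\ge0$, and all $y_l\ge-1$, we have $\nabla_{x_t}\Phi=\frac w4\rho-\frac Aw(u_t-y\rho)$ for some $A\ge1$. Using $\|\rho\|^2=1-w^{-2}$, we obtain

$$
\langle\nabla_{x_t}\Phi,\rho-u_t\rangle=\frac14\Bigl(w-\frac1w-wy\Bigr)+\frac Aw\Bigl(1-y^2-\frac y{w^2}\Bigr).
$$

The last bracket is at least $\frac14$ when $0\le y\le\frac12$, and at least $w^{-2}$ when $y<0$. The whole expression is therefore at least $\frac w4(\frac12-w^{-2}+w^{-4})\ge\frac1{16}$. The claim follows from $\|\rho-u_t\|\le2$.

(3) The map $\rho$ and its first two derivatives are bounded in operator norm by absolute constants. Hence $\chi_{t-1}$ has Hessian norm $O(1)$, and $\chi_{t-1}\langle v,\rho(x_t)\rangle$ has Hessian norm $O(\|v\|)$. Terms whose indices have the same parity involve disjoint blocks, so summing over $t$ costs a factor of two.

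(4) The weights $\omega_t=\chi_{t-1}\prod_{l\ge t}(1-\chi_l)$, for $1\le t\le M+1$, are nonnegative and sum to one. Differentiating and using the same telescoping identity for the first $l$ weights gives

$$
|\partial\Upsilon/\partial y_l|\le\omega_l+2\chi'(y_l)\prod_{j>l}(1-\chi_j).
$$

A nonnegative function with bounded second derivative satisfies $(\chi')^2=O(\chi)$. The square of the last term is thus $O(\omega_{l+1})$. Sum the squares over $l$, and note that $y_l$ is $1$-Lipschitz in its own block. ∎

For a scale $\ell>0$, set

$$
\gamma=128\sqrt\varepsilon,\qquad f_i(x)=\frac{\gamma^2}\ell\Phi_i(\ell x/\gamma),\qquad M=\Bigl\lfloor\frac{\ell\Delta}{2\gamma^2}\Bigr\rfloor .
$$

This scaling multiplies all smoothness constants by $\ell$ and makes the initial gap at most $\Delta$. In the rescaled coordinates, $y_M\le\frac12$ implies $\|\nabla f\|^2\ge16\varepsilon$. We take $\varepsilon$ small enough that $M\ge1+\ln(2n)$.

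The oracle is exact, with a formal coin $\xi=1$, except in the noisy instance. There we take $m=1$ and $v_{t,i}=u_t$. The sample loss is the rescaled version of

$$
\Phi+(1-\xi/\theta)\Upsilon,\qquad \xi\sim\mathrm{Bernoulli}(\theta),\qquad \theta=\min\{1,c_0\varepsilon/\sigma^2\}.
$$

By Lemma 9(4), Assumption 3 holds for a large absolute constant $c_0$.

### B. Propagation of Information

We may assume that every worker makes exactly $K$ calls per round. At the cost of one round, we may also assume that the output is queried. One call *precedes* another if it is an earlier call of the same worker, or if messages can carry its answer to the other call in time.

We assign to each call two sets $I\subseteq I^+$ of pairs $(t,j)$.

- $I$ is the union of the sets $I^+$ of all preceding calls.
- The *stage* of the call is the first block $t$ in which $I$ has at most $m/25$ pairs. It is $M+1$ if no such block exists.
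- $I^+$ consists of $I$ and all pairs in blocks before the stage $t$. If $t\le M$, $\xi=1$, and the calling worker has $v_{t,i}\ne0$, it also contains the pair that defines $v_{t,i}$. We then say that the call *reveals* this pair.

These sets do not depend on the hidden vectors. By induction, $I$ has no pair in a block beyond its stage.

*Lemma 10:* Suppose that, with probability at least $\frac12$, no call in the first $R$ rounds has stage $M+1$. For sufficiently large $d_0$, every algorithm that achieves accuracy $\varepsilon$ on all these instances needs more than $R/8$ expected rounds on one of them.

*Proof:* Condition on the coins, the placement, and the algorithm's random seed. Consider a modified run in which a call of stage $t$ is answered after replacing $\chi_l$ by zero for all $l\ge t$. This answer depends only on the query and on the vectors indexed by $I^+$. In the noisy instance this holds because the only remaining term containing $y_t$ is $-(\xi/\theta)\chi_{t-1}y_t$. By induction, each query is a function of the vectors indexed by its set $I$.

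Given those vectors, any other $u_{l,j}$ is uniform on the unit sphere of a subspace of dimension at least $d_0-m$. Thus $\mathbb E\langle u_{l,j},\rho(x_l)\rangle^2\le1/(d_0-m)$ at the query. For large $d_0$, Chebyshev's inequality and a union bound show that, with probability at least $\frac34$, all such inner products in the first $R$ rounds have absolute value at most $1/(20\sqrt m)$.

On this event, Bessel's inequality shows that each query of stage $t$ has $y_l\le\frac15+\frac1{20}=\frac14$ for all $l\ge t$. Both $\chi$ and $\chi'$ vanish there, so the modified and true runs coincide.

Consequently, with probability at least $\frac38$, every query in the first $R$ rounds has $\|\nabla f\|^2\ge16\varepsilon$. An algorithm with at most $R/8$ expected rounds stops by round $R$ with probability at least $\frac78$. Its error, averaged over the instances, is then at least $4\varepsilon$. ∎

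### C. The Individual Terms

It suffices to prove each term of Theorem 8 separately. Below, $c>0$ denotes a sufficiently small constant.

*1) The term $D$:* Take $f_i(x)=Lx^2/2$ on $\mathbb R$, and add $\pm4n\sqrt\varepsilon\,x$ to one loss, with a uniformly random sign. Then $\delta(S)=0$ for all $S$, and the gap is $8\varepsilon/L\le\Delta$.

In case (a), place this loss at distance $D$ from the leader. In case (b), it lies at distance at least $cD$ with probability at least $\frac12$. An output announced before its information arrives is independent of the sign and has expected error at least $16\varepsilon$. Markov's inequality gives $\Omega(D)$ expected rounds.

*2) The term $Lr_b\Delta/\varepsilon$:* Use the noisy instance with $\ell=cL$. All losses coincide, so it belongs to both classes. Stage $M+1$ requires $M$ calls with $\xi=1$, each preceding the next.

Give call $j$ of round $r\ge1$ the time $r-1+j/K$. A call precedes at most $KuN(u+1)$ calls within a time difference $u$. Put $\tau=cr_b$. The minimality of $b$ gives $\theta K\tau N(\tau)=O(c)$. This also holds for $b=1$, where $K\tau=2c$ and $N(\tau)=1$.

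On a torus, $N(j\tau+1)=O(j^\nu N(\tau))$ for $j\ge1$. Hence the sum of $\theta e^{-u/\tau}$ over the successors of any call is at most

$$
\sum_{j\ge1}e^{1-j}\,\theta Kj\tau N(j\tau+1)\le e^{-2}.
$$

Start each sequence from a virtual call at time zero at one of the $n$ workers. The expected number of successful sequences of length $M$ that end by time $M\tau$ is at most $ne^Me^{-2M}\le\frac12$. Lemma 10 applies with $R=M\tau$.

*3) The term $r_j\bar\delta_j\Delta/\varepsilon$ in (a):* Fix $j$ with $4\le r_j\le D/2$ and $\bar\delta_j>0$. Let $J_0$ be the first level with $2r_{J_0}>D$. For $j<k\le J_0$ we have $8\le r_k\le D$. The shells

$$
O_k=\{i:\tfrac78r_k\le h_i\le r_k\},\qquad E_k=\{i:\tfrac58r_k\le h_i\le\tfrac34r_k\}
$$

lie in $B_k\setminus B_{k-1}$. Each contains a ball of radius $\lfloor r_k/16\rfloor$, and therefore contains $\Omega(n_k)$ workers.

Take $m=1$. Assign total weight $n_{j+1}$ to level $j+1$, and $n_k-n_{k-1}$ to each later level $k\le J_0$. Spread this weight evenly over $O_k$ for odd $t$, and over $E_k$ for even $t$. Let $v_{t,i}$ be $u_t$ times the weight of worker $i$, which is zero outside these shells.

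All weights are $O(1)$. Moreover, $v_{t,B_k}=u_t$ for $k>j$, and $v_{t,B_k}=0$ for $k\le j$. With $\ell=c\bar\delta_j$, Lemma 9(3) shows that the instance belongs to class (a).

Workers that can reveal odd blocks are at distance at least $r_j/4$ from those that can reveal even blocks. Lemma 10 applies with $R=(M-1)r_j/4$.

*4) The term $L\Delta/\varepsilon$ in (b):* Take $m=1$ and $\ell=cL$. Split the losses into two groups of nearly equal size. Give the odd blocks to one group and the even blocks to the other, with equal weights inside each group.

There are only two distinct losses, so (11) holds with $\kappa=2$ by the proof of Theorem 6(b). For every placement, successive blocks are first revealed at least one round apart. Lemma 10 applies with $R=M-1$.

*5) The term $L\Delta D/(\sqrt n\,\varepsilon)$ in (b):* By the previous case, we may assume that $n$ is large. Take $m=n$, $v_{t,i}=\sqrt n\,u_{t,i}$, and $\ell=cL/\sqrt n$. Since $\|v_{t,S}-u_t\|\le2\sqrt{n/|S|}$, each $f_i$ is $L$-smooth and $\delta(S)\le L/\sqrt{|S|}$ for every $S$.

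Consider the first call whose stage exceeds $t$. Its set $I$ contains more than $n/25$ pairs of block $t$, all revealed by distinct workers. None of these pairs was revealed before the first call with stage exceeding $t-1$.

On a torus, one of any $n/25$ workers is at distance $\Omega(D)$ from the caller. Each stage therefore takes $\Omega(D)$ rounds, for every placement. Lemma 10 applies with $R=\Omega(MD)$. ∎

## References

[1] I. Tyou, T. Murata, T. Fukami, Y. Takezawa, and K. Niwa, "A localized primal-dual method for centralized/decentralized federated learning robust to data heterogeneity," *IEEE Trans. Signal Inf. Process. Netw.*, 2024, doi:10.1109/TSIPN.2023.3343616.

[2] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," in *Proc. ICML*, 2020.

[3] Y. Liu, T. Lin, A. Koloskova, and S. U. Stich, "Decentralized gradient tracking with local steps," arXiv:2301.01313.

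[4] S. A. Alghunaim, "Local exact-diffusion for decentralized optimization and learning," arXiv:2302.00620.

[5] K. Huang, S. Pu, and A. Nedić, "An accelerated distributed stochastic gradient method with momentum," arXiv:2402.09714.

[6] S. A. Alghunaim, H. Cai, and A. H. Sayed, "On the spectral dependence of decentralized stochastic gradient tracking," arXiv:2611.07958.

[7] Y. Lu and C. De Sa, "Optimal complexity in decentralized training," in *Proc. ICML*, 2021.

[8] K. Yuan et al., "Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization," in *Proc. NeurIPS*, 2022.

[9] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," in *Proc. NeurIPS*, 2024.

[10] T. Murata and T. Suzuki, "Bias-variance reduced local SGD for less heterogeneous federated learning," in *Proc. ICML*, 2021.

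[11] Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, and S. U. Stich, "SCAFFOLD under Hessian similarity: Sharp convergence rates," arXiv:2610.35663.

[12] T. Wu, Z. Li, and Y. Sun, "The effectiveness of local updates for decentralized learning under data heterogeneity," arXiv:2403.15654.

[13] Y. Takezawa, X. Jiang, A. Rodomanov, and S. U. Stich, "Exploiting similarity for computation and communication-efficient decentralized optimization," arXiv:2506.05791.

[14] B. Le Bars et al., "Refined convergence and topology learning for decentralized SGD with heterogeneous data," in *Proc. AISTATS*, 2023.

[15] J. Wang, S. Wang, R.-R. Chen, and M. Ji, "Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD," in *Proc. AAAI*, 2022.

[16] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap: The role of the topology in decentralized learning," in *Proc. NeurIPS*, 2022.

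[17] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," in *Proc. NeurIPS*, 2018.

[18] W. Fang et al., "Hierarchical federated learning with multi-timescale gradient correction," in *Proc. NeurIPS*, 2024.

[19] A. Agarwal and J. C. Duchi, "Distributed delayed stochastic optimization," in *Proc. NeurIPS*, 2011.

[20] T. Vogels et al., "RelaySum for decentralized deep learning on heterogeneous data," in *Proc. NeurIPS*, 2021.

[21] F. R. K. Chung, V. Faber, and T. A. Manteuffel, "An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian," *SIAM J. Discrete Math.*, 1994.

[22] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[23] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," in *Proc. ICML*, 2017.

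[24] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[25] Y. Arjevani et al., "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[26] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045.
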